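\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbb{S}^{d-1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributional Robustness Preserves\\ Convexity of Optimal Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

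\begin{document}
\maketitle

\begin{abstract}
A learned regularizer should tolerate shifts in the data distribution, and it should be convex whenever convexity is affordable. We ask whether these demands conflict. We work in the framework of Leong, O'Reilly and Soh, in which the regularizer is the gauge of a unit-volume star body and minimizes a worst-case expectation over an optimal transport ball. Our main theorem states that for every log-concave source, every convex transport cost and every radius, the robust optimal regularizer is automatically convex. For Wasserstein-1 balls it is enough that the nominal optimal regularizer be convex, and no order $1<p<\infty$ shares this property. When homogeneity is not required, we prove for arbitrary sources that the robust price of convexity never exceeds the nominal one. In particular, the maximum entropy distribution in any such ball around a log-concave measure is log-concave. In the opposite direction, we show that a convexity constraint is itself a form of distributional robustness, and that optimal convex regularizers are H\"older continuous in the source with sharp exponent $1/(d+1)$. This answers a question of Leong, O'Reilly and Soh.
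\end{abstract}

\section{Introduction}

A variational method for an inverse problem is only as good as its regularizer, and regularizers are now routinely fitted to data. Two properties are commonly asked of the fitted object. Convexity makes the reconstruction problem solvable to global optimality. Robustness keeps the regularizer useful when the test data differ from the training data.

The theory of optimal regularization \cite{LOSC} makes the first property quantitative. It identifies the best regularizer for a source, convex or not, and so tells us for which sources convexity costs nothing. Log-concave sources are the principal example. Leong, O'Reilly and Soh \cite{LOS} added the second property by means of distributionally robust optimization (DRO). They studied robustness and convexity as separate modifications of the nominal problem, and asked whether the stability that they observed for convex regularizers could be proved.

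The two modifications could well interfere. A transport ball around a log-concave source contains distributions with many modes, and an adversary facing a convex regularizer does tear the source into pieces. It is plausible that the best defense is nonconvex. We therefore study the following questions:
\begin{center}
\textit{Can distributional uncertainty destroy the convexity of an optimal regularizer?\\ Conversely, exactly how much robustness does convexity provide?}
\end{center}

\subsection{Optimal Regularization over Transport Balls}

Throughout, $d\ge2$. A \emph{convex cost} is a lower semicontinuous convex function $c:\R^d\to[0,\infty]$ that vanishes at the origin, is finite near the origin, and tends to infinity at infinity. For a source $P$ with finite first moment and a budget $\epsilon>0$, define the ambiguity set and the robust risk by
\[
\cB=\{\mathrm{law}(X+W): X\sim P,\ \E\, c(W)\le\epsilon\},\qquad \cR(f)=\sup_{Q\in\cB}\E_Q f .
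\]
The displacement $W$ may depend on $X$ in any way. If $c=\|\cdot\|^p$ for a norm $\|\cdot\|$, then $\cB$ is the Wasserstein-$p$ ball of radius $\epsilon^{1/p}$. If $c$ is zero on a ball and infinite outside it, then $\cB$ is a Wasserstein-$\infty$ ball. The problem posed in \cite{LOS} is
\begin{equation}\label{eq:dro}
\min_{K\ \text{star body}}\ \cR(\|\cdot\|_K)\qquad\text{s.t.}\qquad \vol(K)=1,
\end{equation}
where $\|x\|_K=\inf\{t\ge0:x\in tK\}$. The \emph{nominal} problem has $\E_P$ in place of $\cR$.

\subsection{Our Contributions}

In Section \ref{sec:main} we prove our main result, Theorem \ref{thm:main}: if $P$ is log-concave, then the solution of \eqref{eq:dro} is convex. Theorem \ref{thm:order} treats sources that are only known to have a convex nominal solution. Wasserstein-1 robustness always preserves convexity for them, while Wasserstein-$p$ robustness with $1<p<\infty$ can destroy it for a mixture of two Gaussians.

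In Section \ref{sec:convex} we turn to the second question. We identify the ambiguity set that is equivalent to a convexity constraint, and we find the sharp H\"older exponent of the optimal convex regularizer as a function of the source.

In Section \ref{sec:ext} we remove the assumptions of homogeneity and log-concavity. Theorem \ref{thm:gibbs} shows that the loss from imposing convexity in the robust problem is at most the corresponding loss in the nominal problem. Corollary \ref{cor:price} transfers this bound to gauges.

\subsection{Related Work}

\paragraph{Optimal regularizers.} Suppose that $P$ has a density $p$ for which
\begin{equation}\label{eq:rho}
\rho_P(u)=\Big(\int_0^\infty r^dp(ru)\dd r\Big)^{1/(d+1)}
\end{equation}
is positive and continuous on the sphere. Then the nominal problem has a unique solution $K_0$, whose radial function is proportional to $\rho_P$ \cite{LOSC}. A theorem of Ball \cite{Ball} shows that $K_0$ is convex when $p$ is log-concave. That argument starts from the formula \eqref{eq:rho}, and we know no comparable formula for \eqref{eq:dro} in general. For Gaussian models and quadratic cost, robust likelihood problems can be solved explicitly \cite{NKM}.

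\paragraph{Convexity constraints.} The nominal problem restricted to convex bodies is a polar Minkowski problem. Existence, uniqueness and qualitative continuity are proved in \cite{LYZ}, and optimality conditions and gradient flows are developed in \cite{MLS}. The stability bound in \cite[Section 4]{LOS} concerns objective values rather than the regularizer. The inhomogeneous analogue is log-concave projection \cite{DSS}, which is locally H\"older continuous in Hellinger distance \cite{BS}.

\paragraph{Convexity of transport potentials.} For quadratic cost, maximizing entropy over $\cB$ amounts to one step of the scheme of \cite{JKO}. There, one-sided Hessian bounds are available from the maximum principle of Caffarelli \cite{Caf}; see \cite{Lee}. We do not claim the log-concavity statement in Theorem \ref{thm:gibbs} as new for that cost. Our proofs borrow two ideas. One is that the multiplier of a convexity constraint is a martingale, as in the sweeping conditions of \cite{RC} and the approach to Caffarelli's theorem in \cite{GJ,FGP}. The other is the comparison of Hessians along a flat piece of a convex function \cite{ALL}. Combining them lets us avoid all regularity theory for the unknown optimizer.

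\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. A \emph{gauge} is a continuous, positively homogeneous function $f$ that is positive off the origin. Equivalently, $f=\|\cdot\|_{K_f}$ for the star body $K_f=\{f\le1\}$. A finite convex positively homogeneous function is called \emph{sublinear}.

The \emph{cone measure} $\alpha_f$ is the law of $U/f(U)$ for $U$ uniform on $K_f$. In the coordinates $y=ru$ with $u\in\partial K_f$, Lebesgue measure is $d\,\vol(K_f)\,r^{d-1}\dd r\dd\alpha_f(u)$. For every gauge $g$, this formula and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\int g^{-d}\dd\alpha_f=\frac{\vol(K_g)}{\vol(K_f)},\qquad
\int g\dd\alpha_f\ge\Big(\frac{\vol(K_f)}{\vol(K_g)}\Big)^{1/d}.
\end{equation}
The inequality is an equality only if $g$ is a multiple of $f$.

A convex gauge has Lipschitz constant $\Lip(f)=\max_{\sd}f$, and $f\ge\ip{v}{\cdot}_+$ for some $v$ with $|v|=\Lip(f)$. Hence
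\begin{equation}\label{eq:kappa}
\kappa(Q)\,\Lip(f)\le\E_Qf,\qquad\text{where}\quad\kappa(Q)=\min_{|v|=1}\E_{Y\sim Q}\ip{v}{Y}_+ .
\end{equation}

\begin{lemma}\label{lem:compact}
A sequence of convex gauges $f_n$ with bounded Lipschitz constants and bounded volumes $\vol(K_{f_n})$ has a subsequence converging uniformly on $\sd$ to a convex gauge $f$. Along it, $\vol(K_f)\le\liminf\vol(K_{f_n})$.
\end{lemma}
\begin{proof}
Apply the Arzel\`a--Ascoli theorem and Fatou's lemma. The convex set $\{f\le1\}$ has nonempty interior and finite volume, so it is bounded.
\end{proof}

Log-concave probability measures may be supported on affine subspaces. A \emph{martingale pair} is an integrable pair $(Y,Z)$ with $\E[Z\mid Y]=Y$. Strassen's theorem \cite{Str} says that probability measures $\alpha,\beta$ with finite first moments are the laws of a martingale pair if $\int\varphi\dd\alpha\le\int\varphi\dd\beta$ for all Lipschitz convex $\varphi$.

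Functions $f_n$ \emph{epi-converge} to $f$ if $\liminf f_n(y_n)\ge f(y)$ whenever $y_n\to y$, and if for each $y$ some sequence $y_n\to y$ has $f_n(y_n)\to f(y)$. Every sequence of convex functions that is uniformly bounded below has a subsequence that epi-converges to a closed convex $f$, possibly $f\equiv\infty$. If $\operatorname{dom}f$ has interior points, the convergence is also pointwise off the boundary of $\operatorname{dom}f$ \cite[Theorems 7.6 and 7.17]{RW}.

We need Ball's theorem without the customary assumption that $q(0)>0$, so we recall its proof.

\begin{lemma}[Ball \cite{Ball}]\label{lem:ball}
Let $q:\R^d\to[0,\infty)$ be bounded and log-concave, and let $M(u)=\int_0^\infty r^dq(ru)\dd r$. Then $M^{-1/(d+1)}:\R^d\to[0,\infty]$ is convex.
\end{lemma}
\begin{proof}
By homogeneity it suffices to show that $M$ is quasi-concave. Let $u=\theta_1u_1+\theta_2u_2$ be a convex combination with $M(u_i)>\mu>0$. For $t\in(0,\mu)$ define $r_i(t)$ by $\int_0^{r_i(t)}r^dq(ru_i)\dd r=t$. Then $r_i$ is $C^1$ and $r_i^dq(r_iu_i)r_i'=1$. Put $1/r=\sum\theta_i/r_i$ and $\beta_i=\theta_ir/r_i$. We have
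\[
\sum\beta_i=1,\qquad ru=\sum\beta_ir_iu_i,\qquad r=\sum\beta_ir_i,\qquad \frac{r'}r=\sum\beta_i\frac{r_i'}{r_i}.
\]
Log-concavity and the arithmetic--geometric mean inequality give $r^{d+1}q(ru)\,r'/r\ge1$. Integrating in $t$ gives $M(u)\ge\mu$.
\end{proof}

\section{Convexity of Distributionally Robust Regularizers}\label{sec:main}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let $P$ be a log-concave probability measure on $\R^d$, let $c$ be a convex cost, and let $\epsilon>0$. If $c$ takes the value $\infty$, assume also that $0\in\operatorname{supp}P$. Then \eqref{eq:dro} has a unique solution, and this solution is a convex body.
\end{theorem}

\begin{remark}
Convexity of the cost cannot be dropped. Let $P=\delta_0$ and $c=\|\cdot\|_L^p$, with $L$ a star body and $p\ge1$. Then $\cR(f)=\epsilon^{1/p}\max_{\partial L}f$, so the solution is a dilate of $L$.
\end{remark}

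Two natural arguments fail. Passing from $K$ to its convex hull lowers the risk but raises the volume. Nor can Ball's theorem be applied directly to a worst-case distribution. For the $\ell_1$ norm and quadratic cost, the adversary translates the $2^d$ orthants away from each other, and the result is far from log-concave.

In this example, however, the worst-case density is log-concave on each orthant, that is, on the cone over each face of the unit ball. We show that this is true for every convex regularizer. We then solve \eqref{eq:dro} over convex bodies only. Its optimality condition says that on each face the worst-case distribution is more spread out than the cone measure. Log-concavity along faces says that it is less spread out. The two measures must therefore agree, which is the optimality condition over all star bodies.

\subsection{Worst-Case Distributions Along Faces}

Call $c:\R^d\to[0,\infty)$ \emph{regular} if it is smooth and $aI\preceq\nabla^2c\preceq bI$ for some $0<a\le b$. A regular cost need not vanish at the origin. Its gradient is a diffeomorphism with Lipschitz inverse $\nabla c^*$. We write $(\lambda\ic c)(y)=\inf_x\{\lambda(x)+c(y-x)\}$.

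\begin{lemma}\label{lem:face}
Let $c$ be regular, let $P$ have a log-concave density $p$, and let $\lambda$ be closed, convex and finite $P$-almost everywhere. Put $F=\lambda\ic c$, let $S(y)$ be the minimizer defining $F(y)$, and put $T(x)=x+\nabla c^*(\nabla\lambda(x))$.
\begin{enumerate}
\item[(a)] $F$ is convex with Lipschitz gradient, $S(y)=y-\nabla c^*(\nabla F(y))$, and $\nabla F(y)\in\partial\lambda(S(y))$. Moreover, $S^{-1}(x)=\{T(x)\}$ for $P$-almost every $x$.
\item[(b)] Let $\cD$ be the set of full measure on which $\nabla F$ is differentiable. Then $T_\#P$ has a Borel density $q$, vanishing off $\cD$, with the following property. For each $v\in\R^d$ there is a bounded log-concave function $q_v$ on $\R^d$ such that $q=q_v$ on $\cD\cap\{\nabla F=v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimizer exists and is unique by strong convexity. The convex function $F$ is touched from above at $y$ by $\lambda(S(y))+c(\,\cdot-S(y))$. Hence $\nabla F(y)=\nabla c(y-S(y))$, the gradient of $F$ is $b$-Lipschitz, and
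\begin{equation}\label{eq:touch}
0\preceq\nabla^2F(y)\preceq\nabla^2c(y-S(y))\qquad\text{for }y\in\cD .
\end{equation}
We have $S(y)=x$ exactly when $\nabla c(y-x)\in\partial\lambda(x)$. Since $\lambda$ is differentiable $P$-almost everywhere, (a) follows.

By (a) and the area formula for the Lipschitz map $S$, the measure $T_\#P$ has density $q=p(S)\,|\det\nabla S|\,\mathbf 1_{\cD}$. Fix $v$, and put $w=\nabla c^*(v)$ and $B=\nabla^2c(w)$. On $\cD\cap\{\nabla F=v\}$ we have $\nabla S=I-B^{-1}\nabla^2F$, so \eqref{eq:touch} gives
\[
q(y)=p(y-w)\,\frac{\det(B-\nabla^2F(y))}{\det B}\le\sup p .
\]
The set $\{\nabla F=v\}$ is convex and $F$ is affine on it. Let $y=\sum\theta_iy_i$ be a convex combination in which $y$ and all $y_i$ belong to $\cD\cap\{\nabla F=v\}$. Then $F(y+z)\le\sum\theta_iF(y_i+z)$ for all $z$, with equality at $z=0$. Therefore
\[
B-\nabla^2F(y)\succeq\sum\theta_i\big(B-\nabla^2F(y_i)\big).
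\]
The determinant is monotone and log-concave on positive semidefinite matrices, so $q(y)\ge\prod q(y_i)^{\theta_i}$.

For arbitrary $y$, define $q_v(y)$ as the supremum of $\prod q(y_i)^{\theta_i}$ over all representations $y=\sum\theta_iy_i$ with $y_i\in\cD\cap\{\nabla F=v\}$, and as zero if there are none. This function has the required properties.
\end{proof}

The next lemma makes the comparison of spreads precise. It does not require disintegrating Lebesgue measure over faces.

\begin{lemma}\label{lem:rigid}
Let $(Y,Z)$ be a martingale pair with laws $\alpha$ and $m\alpha$, where $m\ge0$ is Borel, and put $g=m^{-1/(d+1)}$. Suppose that for $\alpha$-almost every $y$ there is a set $A_y$ that carries the conditional law of $Z$ given $Y=y$ and satisfies
\[
g(y)\le\sum\theta_ig(z_i)\quad\text{for every finite convex combination } y=\sum\theta_iz_i\text{ with }z_i\in A_y .
\]
Then $m=1$ $\alpha$-almost everywhere.
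\end{lemma}
\begin{proof}
We have $\E g(Z)=\int m^{d/(d+1)}\dd\alpha\le1$. The mean of an integrable random vector lies in the convex hull of any set that carries it, with no closure needed. Applying this to $(Z,g(Z))$ given $Y$ yields $g(Y)\le\E[g(Z)\mid Y]$. Thus $\int m^{-1/(d+1)}\dd\alpha\le1$, whereas $\int m\dd\alpha=1$. Strict convexity of $t\mapsto t^{-1/(d+1)}$ forces $m=1$.
\end{proof}

The martingale pair will come from a first-order optimality condition.

\begin{lemma}\label{lem:mart}
Let $f$ be a convex gauge, and let $Q$ have a finite first moment and $V=\E_Qf>0$. Suppose that
\begin{equation}\label{eq:foc}
\E_Qh\ge V\int h\dd\alpha_f\qquad\text{for every sublinear }h .
\end{equation}
Define a probability measure $\beta$ on $\partial K_f$ by $\int\varphi\dd\beta=V^{-1}\int_{y\ne0} f(y)\,\varphi(y/f(y))\dd Q(y)$. Then there is a martingale pair with laws $\alpha_f$ and $\beta$.
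\end{lemma}
\begin{proof}
On $K_f$, a Lipschitz convex function $\varphi$ is a supremum of affine functions $\ip{v}{\cdot}+t$, with $(v,t)$ ranging over a bounded set. For large $M$ the function $h=\sup_{(v,t)}\{\ip{v}{\cdot}+(t+M)f\}$ is sublinear, and it equals $\varphi+M$ on $\partial K_f$. So \eqref{eq:foc} gives $\int\varphi\dd\beta\ge\int\varphi\dd\alpha_f$, and Strassen's theorem applies.
\end{proof}

\subsection{Regular Costs}

\begin{proposition}\label{prop:regular}
If $P$ has a log-concave density, $c$ is regular and $\epsilon>c(0)$, then \eqref{eq:dro} has a convex solution.
\end{proposition}

\begin{proof}
For a convex gauge $f$, let $f^c(x)=\max_w\{f(x+w)-c(w)\}$. This is a finite convex function with at most linear growth. We minimize
\[
J(f)=(\epsilon+\E_Pf^c)\,\vol(K_f)^{1/d}
\]
over convex gauges, and show that the minimizer is optimal among all gauges.

\emph{Step 1: existence.} Let $L=\Lip(f)$. Then $K_f$ contains a ball of radius $1/L$. We have $f^c\ge-c(0)$, and also $f^c\ge\ip{v}{\cdot}+c^*(v)$ for some $v$ with $|v|=L$. Since $c^*$ grows quadratically, $J(f)\to\infty$ as $L\to0$ or $L\to\infty$. Along a minimizing sequence, the Lipschitz constants and the volumes are therefore bounded. Lemma \ref{lem:compact} and Fatou's lemma give a minimizer $f$.

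Apply Lemma \ref{lem:face} with $\lambda=f^c$, and put $Q=T_\#P$. Note that $F\ge f$. If $y$ maximizes $f(y)-c(y-x)$, then $f(y)=\lambda(x)+c(y-x)\ge F(y)$, so $F(y)=f(y)$ and $S(y)=x$. Consequently $T(x)$ is the only maximizer for $P$-almost every $x$, and $Q$ is carried by the closed set $\Omega=\{F=f\}$.

\emph{Step 2: the first-order condition.} Let $h$ be sublinear or equal to $-f$. For small $t>0$, the function $f+th$ is a convex gauge. Let $y_t$ maximize $(f+th)(y)-c(y-x)$. Then $|y_t-x|$ is bounded uniformly in $x$ and $t$, and $y_t\to T(x)$ as $t\to0$ for $P$-almost every $x$. Moreover,
\[
h(T(x))\le\frac{(f+th)^c(x)-f^c(x)}t\le h(y_t).
\]
By dominated convergence, the right derivative of $\E_P(f+th)^c$ at zero is $\E_Qh$. By \eqref{eq:jensen}, that of $\frac1d\log\vol(K_{f+th})$ is $-\int h\dd\alpha_f$. With $V=\epsilon+\E_Pf^c$ we obtain $\E_Qh\ge V\int h\dd\alpha_f$. The choices $h=\pm f$ give $\E_Qf=V$, so \eqref{eq:foc} holds.

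Since $\E_Qf=\E_Pf^c+\E\,c(T(X)-X)$, the displacement $T(X)-X$ has cost exactly $\epsilon$, and $Q\in\cB$. The inequality $f(x+w)\le f^c(x)+c(w)$ now gives $\cR(f)=V$.

\emph{Step 3: the convexity constraint is inactive.} Let $\beta$ and $(Y,Z)$ be as in Lemma \ref{lem:mart}. In polar coordinates $\beta=m\alpha_f$, where
\[
m(u)=C\int_0^\infty r^d\,(q\mathbf 1_\Omega)(ru)\dd r,\qquad C=d\,\vol(K_f)/V .
\]
For $\alpha_f$-almost every $y$, we have $ry\in\cD$ for almost every $r>0$. Fix such a $y$, choose $v\in\partial f(y)$, and let $A_y=\{z\in\partial K_f:\ip vz=1\}$. We have $\ip vZ\le1$ and $\ip vy=1$. The martingale property therefore forces $Z\in A_y$ given $Y=y$.

Because $F\ge f\ge\ip v\cdot$, the set $E_v=\{F=\ip v\cdot\}$ is convex and $\nabla F=v$ on it. On the rays through $A_y$ we have $f=\ip v\cdot$, so there $\Omega$ and $E_v$ coincide. On these rays, it follows that
\[
q\mathbf 1_\Omega\le q_v\mathbf 1_{E_v},\qquad\text{with equality on }\cD .
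\]
The function on the right is bounded and log-concave. Put $\widehat m(u)=C\int_0^\infty r^d(q_v\mathbf 1_{E_v})(ru)\dd r$. Then $m\le\widehat m$ on $A_y$ and $m(y)=\widehat m(y)$, while $\widehat m^{-1/(d+1)}$ is convex by Lemma \ref{lem:ball}. This verifies the hypothesis of Lemma \ref{lem:rigid}, and we conclude that $\beta=\alpha_f$.

\emph{Step 4: optimality among star bodies.} For every gauge $g$, convex or not, Step 3 and \eqref{eq:jensen} give
\[
\cR(g)\ge\E_Qg=V\int g\dd\alpha_f\ge\cR(f)\Big(\frac{\vol(K_f)}{\vol(K_g)}\Big)^{1/d}.
\]
Hence the unit-volume dilate of $K_f$ solves \eqref{eq:dro}.
\end{proof}

\subsection{General Costs and Sources}

Let $c$ be a convex cost and let $P$ have a finite first moment. Let $\xi$ be an independent standard Gaussian vector, and let $P_n$ be the law of $X_n=X+\xi/\sqrt n$. Let $\chi_n$ be a smooth even probability density supported in the ball of radius $1/n$, and set
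\[
c_n=\Big(c\ic\frac n2|\cdot|^2\Big)*\chi_n+\frac1{2n}|\cdot|^2 .
\]
Each $c_n$ is regular, and $c_n\ge c\ic\frac n2|\cdot|^2$ by Jensen's inequality. Also, $c_n\le c+o(1)$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}c$. In particular, $c_n(0)\to0$. Write $\cB_n$ and $\cR_n$ for the ambiguity set and the risk of $(P_n,c_n,\epsilon)$.

Call a displacement $W$ \emph{strictly feasible} if $\E\,c(W)<\epsilon$ and $W$ takes values in a compact subset of $\operatorname{int}\operatorname{dom}c$. In that case the law of $X_n+W$ belongs to $\cB_n$ for all large $n$.

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item[(a)] Every member of $\cB_n$ is the law of some $X+W+E$ with $\E\,c(W)\le\epsilon$ and $\E|E|\le(\sqrt d+\sqrt{2\epsilon})/\sqrt n$. First moments are uniformly bounded on $\cB$ and on all the $\cB_n$.
\item[(b)] For every gauge $g$, we have $\limsup\cR_n(g)\le\cR(g)$.
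\item[(c)] If $f_n$ are uniformly bounded below and epi-converge to $f$, then $\cR(f)\le\liminf\cR_n(f_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split a displacement $W'$ that is feasible for $c_n$ as $W+W''$, with $c(W)+\frac n2|W''|^2\le c_n(W')$. Put $E=W''+\xi/\sqrt n$. Since $c$ grows at least linearly, (a) follows.

For each $\delta>0$ there is a Lipschitz homogeneous function within $\delta|\cdot|$ of $g$. Hence (a) implies (b).

For (c), let $\E\,c(W)\le\epsilon$. The displacement $W_j=(1-1/j)W\mathbf 1_{\{|W|\le j\}}$ is strictly feasible. Fatou's lemma gives $\E f(X+W_j)\le\liminf_n\E f_n(X_n+W_j)\le\liminf_n\cR_n(f_n)$. Now let $j\to\infty$, and use lower semicontinuity of $f$ and Fatou's lemma again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There is a strictly feasible $W_0$ for which $\kappa_0=\kappa(\mathrm{law}(X+W_0))$ is positive. If $0\in\operatorname{supp}P$, take $W_0$ independent of $X$ and uniform on a small ball. If $c$ is finite, choose an event of small positive probability on which $X$ is bounded, and on that event move $X$ to a uniform point of $\sd$.

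The measure $P_n$ has a log-concave density. For large $n$, Proposition \ref{prop:regular} gives a convex gauge $f_n$ that minimizes $\cR_n$ among gauges of unit volume. By \eqref{eq:kappa} and Jensen's inequality,
\[
\kappa_0\Lip(f_n)\le\E f_n(X+W_0)\le\E f_n(X_n+W_0)\le\cR_n(f_n).
\]
The right side is bounded by Lemma \ref{lem:approx}(b). Along a subsequence, $f_n$ therefore converges to a convex gauge $f$ with $\vol(K_f)\le1$. For every gauge $g$ of unit volume,
\[
0<\cR(f)\le\liminf\cR_n(f_n)\le\limsup\cR_n(g)\le\cR(g).
\]
Taking $g$ to be a multiple of $f$ shows that $\vol(K_f)=1$. Thus $K_f$ is a convex solution.

If two distinct gauges were optimal, their average would have no larger risk. It would have strictly smaller volume, by \eqref{eq:jensen} and strict convexity of $t\mapsto t^{-d}$. Rescaling the average would contradict optimality.
\end{proof}

\subsection{The Role of the Wasserstein Order}

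Many sources with a convex nominal solution are not log-concave. Examples include heavy-tailed elliptical distributions. For such sources the order of the Wasserstein distance matters.

\begin{theorem}\label{thm:order}
\begin{enumerate}
\item[(a)] Let $c$ be any norm. Let $P$ have a finite first moment and a density with $\rho_P$ positive and continuous. Then $K_0$ is convex if and only if \eqref{eq:dro} has a convex solution for every $\epsilon>0$.
\item[(b)] Let $c=|\cdot|^p$ with $1<p<\infty$. There are a mixture $P$ of two centered Gaussians and a budget $\epsilon$ such that $K_0$ is an ellipsoid, but no convex body solves \eqref{eq:dro}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Strong duality \cite[Theorem 1]{BM} gives $\cR(f)=\inf_{s\ge0}\{s\epsilon+\E_P\lambda_s\}$, where $\lambda_s(x)=\sup_w\{f(x+w)-sc(w)\}$. When $c$ is a norm, $\lambda_s$ is positively homogeneous or identically infinite \cite[Proposition 3.3]{LOS}. Hence $\cR$ depends on $P$ only through $\rho_P$. If $K_0$ is convex, the density proportional to $\exp(-t\|x\|_{K_0})$ is log-concave, and for one value of $t$ it has the same function \eqref{eq:rho} as $P$. Theorem \ref{thm:main} applies to this density.

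Conversely, let $f_\epsilon$ be convex solutions. Then $\E_Pf_\epsilon\le\cR(\|\cdot\|_{K_0})$. As $\epsilon\to0$, the right side tends to $\E_P\|\cdot\|_{K_0}$, by the Lipschitz approximation used in Lemma \ref{lem:approx}(b). Since $\kappa(P)>0$, Lemma \ref{lem:compact} gives a convex limit that solves the nominal problem. By uniqueness this limit is $K_0$.

(b) Let $G\sim N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of the identity, and put $f_0(x)=|\Sigma^{-1/2}x|$. There is $\gamma>0$ such that $\E h(G)=\gamma\int_{\sd}hf_0^{-d-1}$ for all gauges $h$. Choose $L$ strictly between the extreme values of $f_0$ on $\sd$, and put
\[
f_1=\min\{f_0,L|\cdot|\},\qquad r=\gamma\int_{\sd}\big(f_1^{-d-1}-f_0^{-d-1}\big),\qquad I(h)=\E h(G)+r\max_{\sd}h .
\]
The body $K_{f_1}$ is not convex: in the plane of the longest and shortest axes, it is the union of an ellipse and a disk whose boundaries cross transversally. We have $I(h)\ge\gamma\int_{\sd}hf_1^{-d-1}$, with equality for $h=f_1$. The last integral is a multiple of $\int h\dd\alpha_{f_1}$. By \eqref{eq:jensen}, the only minimizers of $I(h)\vol(K_h)^{1/d}$ are the multiples of $f_1$. The infimum over convex gauges is attained by Lemma \ref{lem:compact}, so it is strictly larger.

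Let $\epsilon=r^p$. Let $X$ equal $G/\delta$ with probability $\delta$ and $\delta G$ otherwise. Its nominal solution is a dilate of the ellipsoid $K_{f_0}$. Given a convex gauge $h$, displace the second component by $ru$, where $u$ maximizes $h$ on $\sd$. This gives
\[
\cR(h)\ge\E h(G)+(1-\delta)(r-\delta\,\E|G|)\max_{\sd}h\ge(1-o(1))\,I(h)
\]
as $\delta\to0$, uniformly in $h$. On the other hand, H\"older's inequality gives
\[
\cR(f_1)\le\E f_1(G)+\Lip(f_1)\,r\,\delta^{1-1/p}+L\,(r+\delta\,\E|G|)=I(f_1)+o(1).
\]
For small $\delta$, the unit-volume dilate of $K_{f_1}$ therefore has smaller risk than every convex body of unit volume.
\end{proof}

\section{Robustness of Optimal Convex Regularizers}\label{sec:convex}

In this section $P$ is any source with a finite first moment and $\kappa(P)>0$. There is a unique convex body $K_P$ of unit volume that minimizes $\E_P\|\cdot\|_K$ \cite{LYZ,MLS}. Write $f_P$, $\alpha_P$ and $V_P$ for its gauge, cone measure and objective value. Differentiating $\E_P[f]\,\vol(K_f)^{1/d}$ along $f=f_P+th$ gives
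\begin{equation}\label{eq:kkt}
\E_Ph\ge V_P\int h\dd\alpha_P\qquad\text{for every sublinear }h .
\end{equation}
This is a form of the optimality condition in \cite{MLS}.

\subsection{Convexity as an Ambiguity Set}

The convexity constraint protects against exactly one kind of shift, in which the data are replaced by averages of themselves. The related convex-order property of log-concave projections appears in \cite{DSS}.

\begin{proposition}
Let $\mathcal A$ be the set of laws of conditional expectations $\E[X\mid Y]$, where $X\sim P$ and $Y$ is arbitrary. Then $K_P$ is the unique minimizer of $\sup_{Q\in\mathcal A}\E_Q\|\cdot\|_K$ over all star bodies of unit volume.
\end{proposition}
\begin{proof}
By Jensen's inequality, $K_P$ has value $V_P$. By \eqref{eq:kkt} and Lemma \ref{lem:mart} with $Q=P$, there is a martingale pair $(Y',Z')$ with laws $\alpha_P$ and $\beta$. Given $X\ne0$, draw $Y$ from the law of $Y'$ given $Z'=X/f_P(X)$. Put $Y=0$ if $X=0$. For bounded Borel $\varphi$,
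\[
\E[X\varphi(Y)]=V_P\,\E[Z'\varphi(Y')]=V_P\,\E[Y'\varphi(Y')]=\E[f_P(X)\,Y\varphi(Y)].
\]
Thus $\E[X\mid Y]=\E[f_P(X)\mid Y]\,Y$. Every gauge $g$ of unit volume then satisfies
\[
\E\, g(\E[X\mid Y])=\E[f_P(X)g(Y)]=V_P\int g\dd\alpha_P\ge V_P ,
\]
and by \eqref{eq:jensen} equality holds only for $g=f_P$.
\end{proof}

\subsection{Sharp Stability Under Distributional Shifts}

It was observed numerically in \cite{LOS} that nearby sources have uniformly close optimal convex gauges. The next theorem confirms this and determines the rate. Here $W_1$ is the Euclidean Wasserstein-1 distance.

\begin{theorem}\label{thm:stable}
Let $P$ and $Q$ have finite first moments and $\kappa(P),\kappa(Q)\ge\kappa>0$. Put $\omega=W_1(P,Q)/\kappa$ and $b=1+|\E_PX|/\kappa$. Then
\[
\vol(K_P\triangle K_Q)\le5\sqrt{d\,\omega},\qquad\qquad f_Q\ge\big(1-11\,b\,\omega^{1/(d+1)}\big)f_P\quad\text{on }\R^d .
\]
The same bounds hold with $P$ and $Q$ exchanged. In every dimension, the exponent $1/(d+1)$ cannot be improved, even for sources on the sphere with $\kappa$ bounded below.
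\end{theorem}

\begin{proof}
We may assume $\omega\le1$. Let $A=\int f_Q\dd\alpha_P$ and $A'=\int f_P\dd\alpha_Q$. Both are at least $1$ by \eqref{eq:jensen}. By \eqref{eq:kkt} and \eqref{eq:kappa},
\[
A\le\frac{\E_Pf_Q}{V_P}\le\frac{V_Q}{V_P}(1+\omega),\qquad A'\le\frac{V_P}{V_Q}(1+\omega).
\]
Hence $A\le AA'\le1+3\omega$. Put $\psi(s)=s-1+(s^{-d}-1)/d$. Since $\int f_Q^{-d}\dd\alpha_P=1$, we get
\begin{equation}\label{eq:psi}
\int\psi(f_Q)\dd\alpha_P=A-1\le3\omega .
\end{equation}
We have $d\,\psi(s)\ge s^{-d}-1-\log s^{-d}\ge\frac12(1-s^{-d})_+^2$. Therefore
\[
\vol(K_P\setminus K_Q)=\int(1-f_Q^{-d})_+\dd\alpha_P\le\sqrt{6d\omega},
\]
which proves the first bound.

The second bound is trivial unless $6d\omega\le1/16$, so assume this. Let $u\in\partial K_P$ satisfy $f_Q(u)=1-\eta$ with $\eta>0$, and let $v\in\partial f_P(u)$. Equality holds in \eqref{eq:kkt} for linear $h$, and $|v|\le V_P/\kappa$. Hence the function $1-\ip v\cdot$, which is nonnegative on $K_P$, has mean at most $b$ there. By Markov's inequality, the set
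\[
Z=\{z\in K_P\cap K_Q:\ \ip vz\ge1-2b\}
\]
has volume at least $1/4$. Put $t=\eta/(4b)$. For $z\in Z$,
\[
f_Q(u+tz)\le1+t-\eta,\qquad 1+t-\eta/2\le f_P(u+tz)\le1+t .
\]
Thus $f_Q\le(1-\eta/2)f_P$ on the cone generated by $u+tZ$.

Let $\theta=1-\eta/2$. The sets $\theta^j(u+tZ)/(1+t)$, for $j\ge0$, lie in this cone and in $K_P$. They overlap only in null sets, because $\theta^{j+1}\le f_P\le\theta^j$ on the $j$-th one. So
\[
\alpha_P\{f_Q\le1-\eta/2\}\ge\frac{(t/(1+t))^d}{4(1-\theta^d)}\ge\frac1{2d\eta}\Big(\frac\eta{5b}\Big)^d .
\]
For $s\le1$ we have $\psi(s)\ge\frac{d+1}2(1-s)^2$. Now \eqref{eq:psi} yields $\eta^{d+1}\le48(5b)^d\omega$, and hence $\eta\le11\,b\,\omega^{1/(d+1)}$.

For sharpness, write $y=(y_1,y')$. Let $\chi\ne0$ be smooth, odd and supported in the unit ball of $\R^{d-1}$. Take it so small that $|\chi|\le1$ and $\sqrt{1+|\cdot|^2}\pm\chi$ are convex. For $0<\eta<1$, put
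\[
g_\pm(y)=|y|+\sqrt{\eta^2y_1^2+|y'|^2}\ \pm\ \eta y_1\,\chi\Big(\frac{y'}{\eta y_1}\Big)\mathbf 1_{\{y_1>0\}} .
\]
On $\{y_1>0\}$, the last two terms form the perspective of a convex function. So $g_\pm$ are locally convex off the origin, and hence are convex gauges. They are mirror images of each other and lie between $|\cdot|$ and $3|\cdot|$.

Let $P_\pm$ be the probability measures on $\sd$ with densities proportional to $g_\pm^{-d-1}$. By \eqref{eq:jensen}, the gauges $f_{P_\pm}$ are the same multiple of $g_\pm$. The two densities differ by $O(\eta)$, and only on a cap of radius $O(\eta)$. Hence $W_1(P_+,P_-)=O(\eta^{d+1})$, and $\kappa(P_\pm)$ is bounded below. However, $1-\min(g_+/g_-)$ is of order $\eta$.
\end{proof}

\begin{remark}
The two bounds behave very differently in high dimension. A shift with $\omega\ll1/d$ leaves almost all of the unit ball in place. The guarantee of relative accuracy $\eta$ in every direction requires $\omega$ of order $\eta^{d+1}$.
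\end{remark}

\section{Extensions to General Regularizers and Arbitrary Sources}\label{sec:ext}

\subsection{Robustness Does Not Raise the Price of Convexity}

A gauge satisfies $\int e^{-f}=d!\,\vol(K_f)$. The natural inhomogeneous version of \eqref{eq:dro} is therefore
\begin{equation}\label{eq:gibbs}
\min_f\ \cR(f)\qquad\text{s.t.}\qquad\int e^{-f}=1,
\end{equation}
over Borel functions $f:\R^d\to(-\infty,\infty]$ that are bounded below. This is robust maximum likelihood estimation. Let $\Ent(Q)=-\int q\log q$ if $Q$ has a density $q$, and $\Ent(Q)=-\infty$ otherwise. Define
\[
H=\sup_{Q\in\cB}\Ent(Q),\qquad \Delta(P)=\inf_{\nu\ \text{log-concave}}\KL(P\,\|\,\nu).
\]
The number $H$ is finite, and every feasible $f$ has $\cR(f)\ge H$ by Gibbs' inequality; compare \cite{GD}. When $\Ent(P)$ is finite, the nominal version of \eqref{eq:gibbs} has value $\Ent(P)$, and its restriction to convex $f$ has value $\Ent(P)+\Delta(P)$. Thus $\Delta(P)$ is the nominal price of convexity.

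\begin{theorem}\label{thm:gibbs}
Let $P$ be any source with $\Delta(P)<\infty$, let $c$ be a convex cost, and let $\epsilon>0$. There is a convex function $f$ with $\int e^{-f}=1$ and
\[
\cR(f)\le H+\Delta(P).
\]
In particular, restricting \eqref{eq:gibbs} to convex functions raises its value by at most $\Delta(P)$. If $P$ is log-concave, then the entropy has a unique maximizer on $\cB$, and this maximizer is log-concave.
\end{theorem}

We first treat log-concave sources and regular costs, using the same two lemmas as before. Other sources are then handled by data processing.

\begin{proposition}\label{prop:gibbs}
Let $\nu$ have a log-concave density and let $c$ be regular. There is a closed convex function $\lambda\in L^1(\nu)$, bounded below, such that $T_\#\nu$ has density $e^{-F}$. Here $F$ and $T$ are as in Lemma \ref{lem:face}.
\end{proposition}

\begin{proof}
Minimize $\Phi(\lambda)=\E_\nu\lambda+\int e^{-\lambda\ic c}$ over closed convex functions that are bounded below. The value at $\lambda=|\cdot|$ is finite. If $\inf\lambda=-\ell$, then $\Phi(\lambda)\ge-\ell+e^{\ell}\int e^{-c}$. A minimizing sequence $\lambda_j$ is therefore uniformly bounded below, and we may assume that it epi-converges to some $\lambda$. Then $\lambda\le\liminf\lambda_j$ and $\limsup(\lambda_j\ic c)\le\lambda\ic c$, so $\lambda$ is a minimizer by Fatou's lemma. Since $e^{-F}$ is integrable and log-concave, both $F$ and $\lambda\ge F-c(0)$ grow at least linearly.

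Let $\alpha=e^{-F}\dd y$. Strong convexity gives
\begin{equation}\label{eq:strong}
\lambda(x)+c(y-x)\ge F(y)+\tfrac a2|x-S(y)|^2 .
\end{equation}
For Lipschitz convex $h$, it follows that $(\lambda+th)\ic c\ge F+t\,h(S)-t^2\Lip(h)^2/(2a)$. Minimality of $\lambda$ and dominated convergence give $\E_\nu h\ge\int h(S)\dd\alpha$. The choices $h=\pm1$ show that $\alpha$ is a probability measure. By Strassen's theorem, there are $Y\sim\alpha$ and $X\sim\nu$ with $\E[X\mid Y]=S(Y)$.

Next let $F_t=((1-t)\lambda)\ic c$ for $0<t\le1/2$. Write $(1-t)\lambda+c=(1-t)(\lambda+c)+tc$. Using \eqref{eq:strong}, together with the nonnegativity and convexity of $c$, we get
\[
F_t\ge(1-t)F\qquad\text{and}\qquad F_t\ge F-t\,\lambda(S)-t^2|\nabla F|^2/a .
\]
The first inequality bounds $(e^{-F_t}-e^{-F})/t$ above by the integrable function $F_+e^{-F/2}$. The second, with minimality and the reverse Fatou lemma, gives $\E\lambda(X)\le\E\lambda(S(Y))$.

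Put $v=\nabla F(Y)$, which belongs to $\partial\lambda(S(Y))$. The nonnegative random variable
\[
\lambda(X)-\lambda(S(Y))-\ip v{X-S(Y)}
\]
has mean at most zero, so it vanishes. Thus $v\in\partial\lambda(X)$, and $\nabla\lambda(X)=v$ almost surely. It follows that $Z=T(X)=X+\nabla c^*(v)$ satisfies $\E[Z\mid Y]=Y$ and $\nabla F(Z)=\nabla F(Y)$.

By Lemma \ref{lem:face}(b), the law of $Z$ is $m\alpha$ with $m=qe^F$. For $y\in\cD$, put $A_y=\cD\cap\{\nabla F=\nabla F(y)\}$. On this set $F$ is affine, so $m$ agrees there with a log-concave function. A negative power of a log-concave function is convex. Lemma \ref{lem:rigid} gives $m=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Log-concave measures have exponential tails, so $\Delta(P)<\infty$ implies that $P$ has a finite first moment.

\emph{Regular costs.} Suppose that $c$ is regular and $c(0)<\epsilon$. Let $\nu$ have a log-concave density, with $D=\KL(P\|\nu)<\infty$. As a function of the budget, $H(\cdot)$ is concave, finite near $\epsilon$, and unbounded above. It therefore has a supergradient $s>0$ at $\epsilon$. Apply Proposition \ref{prop:gibbs} to $\nu$ and the cost $sc$. Put $Q=T_\#P$ and $\epsilon'=\E_P\,c(T(X)-X)$.

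Data processing gives $\KL(Q\|e^{-F})\le D$, and hence $\frac12\E_QF\le D+\log\int e^{-F/2}<\infty$. We have $F(T(x))=\lambda(x)+s\,c(T(x)-x)$, and both terms are bounded below. So $\E_P\lambda$ and $\epsilon'$ are finite, and
\[
\E_P\lambda+s\epsilon'-D\le\E_QF-\KL(Q\|e^{-F})=\Ent(Q)\le H(\epsilon')\le H(\epsilon)+s(\epsilon'-\epsilon).
\]
Since $F(x+w)\le\lambda(x)+sc(w)$, we conclude that $\cR(F)\le\E_P\lambda+s\epsilon\le H(\epsilon)+D$.

\emph{General costs.} Convolving $P$ and $\nu$ with the same Gaussian does not increase their relative entropy. For large $n$, the regular case thus gives finite convex $f_n$ with
\[
\int e^{-f_n}=1,\qquad\cR_n(f_n)\le H_n+\Delta(P)+1/n,\qquad\text{where }H_n=\sup_{\cB_n}\Ent .
\]
Entropy is weakly upper semicontinuous on sets with bounded first moments. Indeed, up to a constant it equals $\E_Q|\cdot|^{1/2}-\KL(Q\|\mu)$, where $\mu$ has density proportional to $e^{-|y|^{1/2}}$. By Lemma \ref{lem:approx}(a), tightness and lower semicontinuity of $c$, any sequence $Q_n\in\cB_n$ has a weak limit point in $\cB$. Hence $\limsup H_n\le H$. The same argument shows that $H$ is attained.

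We claim that the $f_n$ are uniformly bounded below. Let $\min f_n=-\ell$ with $\ell\ge1$. The set $\{f_n\le1-\ell\}$ has volume at most $e^{1-\ell}$. By convexity, $\{f_n\le3\ell\}$ has volume at most $(4\ell)^de^{1-\ell}$. Let $W_0$ be independent and uniform on a small ball, so that it is strictly feasible. The density of $X_n+W_0$ is bounded independently of $n$. If $\ell$ is large, then $f_n(X_n+W_0)>3\ell$ with probability at least $1/2$, and so $\cR_n(f_n)\ge\ell$. This proves the claim.

Pass to an epi-limit $f$. Lemma \ref{lem:approx}(c) gives $\cR(f)\le H+\Delta(P)$. In particular $f(X+W_0)$ is almost surely finite, so $\operatorname{dom}f$ has interior points. Therefore $f_n\to f$ almost everywhere and $0<\int e^{-f}\le1$. Normalizing $f$ can only lower its risk.

Finally, if $\Delta(P)=0$, every maximizer $Q$ of the entropy on $\cB$ satisfies $\KL(Q\|e^{-f})=\E_Qf-H\le0$. It therefore has density $e^{-f}$.
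\end{proof}

\subsection{The Price of Convexity for Gauges}

Let $V^{\rm star}$ be the value of \eqref{eq:dro}, and let $V^{\rm cvx}$ be its value over convex bodies.

\begin{corollary}\label{cor:price}
If $P$ and the convex cost $c$ are symmetric about the origin, then for every $\epsilon>0$,
\[
V^{\rm cvx}\le\big(41\,d^{3/2}e^{\Delta(P)}\big)^{1/d}\,V^{\rm star}.
\]
\end{corollary}

Thus convex gauges are asymptotically optimal whenever $\Delta(P)=o(d)$, uniformly over costs and radii. This includes any symmetric source obtained by conditioning a log-concave measure on an event of probability $e^{-o(d)}$.

\begin{proof}
Assume $\Delta(P)<\infty$, and replace the function $f$ of Theorem \ref{thm:gibbs} by its even part. This does not raise $\cR(f)$, and it keeps $\int e^{-f}\le1$. Put $L_t=\{f\le f(0)+t\}$ and $t_0=\cR(f)-f(0)+1$. By the Brunn--Minkowski inequality, $\vol(L_t)^{1/d}$ is concave and nondecreasing for $t>0$. Its tangent at $t_0$ gives $A,B\ge0$ with
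\[
\vol(L_t)^{1/d}\le At+B,\qquad (At_0+B)^d=\vol(L_{t_0})\le e^{\cR(f)+1}.
\]
We may take $A,B>0$, by increasing them slightly and passing to the limit at the end.

Let $K$ be the closure of $\bigcup_{t>0}L_t/(At+B)$. This union is a perspective image of a convex set, so $K$ is convex. We have $\|\cdot\|_K\le A(f-f(0))+B$, and hence $\cR(\|\cdot\|_K)\le At_0+B$.

To bound the volume of $K$, put $\theta=At/(At+B)\in(0,1)$ and
\[
M_\theta=\frac{L_t}{At+B}=\frac{1-\theta}B\,L_t=\frac\theta A\,\frac{L_t}t .
\]
Each $M_\theta$ has volume at most $1$. The sets $L_t$ increase with $t$, and the sets $L_t/t$ decrease. Rounding $\theta$ towards $1/2$ therefore shows that $M_\theta\subset(1+1/d)M_{j/(2d)}$ for some $1\le j<2d$. So $\vol(K)\le2ed$, and
\[
(V^{\rm cvx})^d\le2e^2d\,e^{H+\Delta(P)}.
\]
Conversely, let $g$ be a gauge of unit volume with risk $R$. Gibbs' inequality for the function $(d/R)g$ gives $e^H\le e^d\,d!\,(R/d)^d\le e\sqrt d\,R^d$. Combining the two bounds proves the claim, since $2e^3<41$.
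\end{proof}

\section{Conclusion}

We have shown that (i) convex transport costs preserve convexity of the optimal regularizer for log-concave sources, and that (ii) among Wasserstein distances of finite order, only order one does so for all sources with a convex nominal solution. We also showed that (iii) without homogeneity, robustness does not raise the price of convexity for any source, and that (iv) optimal convex regularizers are stable with sharp exponent $1/(d+1)$. These results concern the criterion used to select a regularizer. They do not by themselves bound reconstruction errors.

Several questions remain open:
\begin{itemize}
\item \textbf{Monotonicity in the radius.} Theorem \ref{thm:gibbs} compares each budget with budget zero. We do not know whether the price of convexity decreases along the whole path.
\item \textbf{Asymmetric sources.} Corollary \ref{cor:price} assumes symmetry and loses a factor $1+O(\log d/d)$. Theorem \ref{thm:main} needs neither, which suggests that both can be removed.
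\item \textbf{Entropic ambiguity sets.} Lemma \ref{lem:face} uses the fact that the adversary translates each face rigidly. This fails for entropically regularized transport, so that case requires a different argument.
\end{itemize}

\end{document}
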